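# Learning Fair Power Control from One-Bit Primary Feedback: Nearly Tight Bounds on the Number of Slots

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a cognitive radio (CR) network, $N$ links are coupled through about $N^2$ interference gains. The cost of exchanging these gains is the usual reason for accepting an inefficient equilibrium. This paper studies how fast the best equilibrium can be learned without a control channel. Each user observes only the interference at its own receiver and one violation bit per slot from each of $M$ primary users (PUs). Users follow a common protocol and may probe with continuous powers, also above the PU limits. Fading is i.i.d. over slots and changes each gain by a fraction at most $\nu$. The objective is an average of smooth fair utilities at the mean gains, such as the logarithms of the Shannon rates. For every interference matrix, we find admissible powers within $\epsilon$ of the optimum in $\tilde O(M(N+N\nu^2/\epsilon+\nu^2/\epsilon^2))$ slots, where the dynamic range of the gains enters only through logarithms. For bounded $M$, $\nu\le1$ and small $\epsilon$, this is worst-case optimal up to logarithmic factors, even against a central controller of non-interfering links. On a static channel with one PU, the bound is $N$ times a polylogarithm. If that PU's bit is replaced by an error-free control channel, and transmitters do not know their outgoing gains, then $\Omega(N\min\{N,1/\epsilon\})$ control bits are necessary.**

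***Index Terms*—Cognitive Radio, Power Control, Nash Equilibrium, One-Bit Feedback, Learning Rate, Over-the-Air Computation, Graph Sparsification.**

## I. Introduction

Power control in an underlay CR network must protect the PUs and also manage the interference that CR users cause to each other. The second task is difficult because a transmitter does not observe the harm it does. That information is scattered over the other receivers.

Zhou, Chang and Copeland [1] identified the resulting $\Theta(N^2)$ information exchange as the obstacle to large deployments. They proposed that users instead learn from their own rates and from overheard PU feedback, and their Remark 3 suggests that violation messages alone might suffice. Their analysis concerns convergence to an equilibrium under a weak-interference condition. It does not address the efficiency of that equilibrium, and it examines the dependence on $N$ by simulation.

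This leaves a basic question. Can the PU's feedback replace the exchange of channel information with no loss of efficiency, and in far fewer than $N^2$ slots?

We answer it for smooth fair utilities and bounded i.i.d. fading of relative depth $\nu$. Let $\epsilon$ be the permitted loss of utility per user, and put

$$T_0=N+\frac{N\nu^2}{\epsilon}+\frac{\nu^2}{\epsilon^2}.\tag{1}$$

1. The network optimum is learned in $\tilde O(MT_0)$ slots, with no weak-interference, sparsity or reciprocity assumption. The factor $M$ disappears when $\nu\ge1/2$ (Theorem 1).
2. For $\nu\le1$, small $\epsilon$ and logarithmic utilities, every protocol needs $\Omega(T_0)$ slots, even if the CR links do not interfere at all (Theorem 2). For bounded $M$, the $N^2$ unknown cross gains therefore cost only a polylogarithmic factor.
3. On a static channel, a protocol that uses a digital control channel in place of the PU bit needs $\Omega(N\min\{N,1/\epsilon\})$ bits, for large $N$, small $\epsilon$ and the same utilities (Theorem 3). At $\epsilon=1/N$, it needs $\Omega(N^2)$ bits to do what $\tilde O(N)$ bits from one PU do.

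The separation arises because the PU's bit depends on a *sum* over all transmitters, so the users can employ the PU as a coarse adder. Two structural facts make a coarse adder sufficient. First, the Hessian of the network utility is within a constant factor of a graph Laplacian, which has an approximate description in $\tilde O(N)$ bits. Second, the gradient is determined, in the norm that matters, by $\tilde O(N)$ further bits and $O(N)$ nonnegative sums. These sums are needed only to relative accuracy about $\sqrt\epsilon$, however ill-conditioned the network is.

The scope is as follows. Users obey the protocol and signal implicitly through the PU, and strategic deviations are not considered. The interference limits are guaranteed for the learned powers, not during probing. We count slots, not computation. The nonconcave sum-rate objective is not covered.

Section II reviews related works. Sections III and IV give the model and the problem. Section V studies the network utility, Section VI presents the algorithm, and Section VII gives the main theorems. Section VIII concludes, and the lower bounds are proved in the Appendix.

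## II. Related Works

Distributed utility maximization by interference prices is well established [2], [3]. It can be run with $O(N)$ messages per iteration [4], provided each transmitter knows its gains *towards* the other receivers. That knowledge is absent here. Zhang *et al.* [5] estimate the incoming gains locally and exchange all of them by modulating transmit powers. We borrow this idea of signalling through powers, but never exchange the matrix. Chaporkar and Proutiere [6] reach prescribed target rates without message passing.

Learning from PU feedback has been studied for distributed power control [7] and for null-space learning [8]. The closest work on the number of probes is that of Tsakmalis *et al.* [9]. There, a central controller learns one PU constraint by cutting planes, and the CR links do not interfere with each other.

For payoff-based learning with shared linear constraints, Tatarenko and Kamgarpour [10] obtain the rate $O(t^{-4/7})$. They assume a strongly monotone game and numerical constraint feedback, and their target is a variational equilibrium rather than the social optimum. General convex optimization from membership and value queries takes $\tilde O(N^2)$ queries [11], which is nearly tight for membership queries [12].

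Our algorithm adapts several known tools:

- box-constrained Newton steps for matrix scaling [13], [14];
- quadratic upper models of constraints [15];
- spectral sparsification [16], in its chained [17] and blackboard [18] forms;
- Räcke's hierarchical decomposition [19], [20];
- computation over the air [21].

Theorem 3 is in the spirit of communication lower bounds for distributed estimation and optimization [22], [23]. To our knowledge, the characterization (1), the separation from message passing, and the recovery of the gradient from coarse sums (Lemma 5) are new.

## III. Repeated Constrained Power Control Game

### A. System Model

There are $N\ge2$ CR links and $M\ge1$ PUs. In slot $t$, user $k$ chooses a power $p_k^t\ge0$. User $j$ then observes its interference plus noise, normalized by its direct gain:

$$I_j^t=n_j+\sum_{k\ne j}\xi_{jk}^t\,g_{jk}\,p_k^t .$$

For a transmitting user, this is equivalent to observing its rate $\ln(1+p_j^t/I_j^t)$. A silent user may listen. All users also overhear, without error, the bits

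$$b_l^t=\mathbf 1\Big\{\sum_k\zeta_{lk}^t\,a_{lk}\,p_k^t>1\Big\},\qquad l=1,\dots,M.$$

Here $a_{lk}$ is the mean gain to PU $l$, normalized by its interference limit, and $\xi,\zeta$ are fading factors. The numbers $n_j,g_{jk},a_{lk}$ are unknown. Each user knows $N$, $M$ and its own index, and may randomize privately.

*Assumption 1:* For a known $\Gamma\ge\max\{N,M\}$, we have $n_j,a_{lk}\in[1/\Gamma,\Gamma]$ and $g_{jk}\in[0,\Gamma]$.

*Assumption 2:* The arrays $(\xi^t,\zeta^t)$ are i.i.d. over $t$. Each factor is nonnegative, has mean one, and differs from one by at most a known $\nu\in[0,\Gamma]$. The law is unknown, and factors in the same slot may be arbitrarily dependent.

The static channel is the case $\nu=0$.

### B. Utilities

The signal-to-interference-plus-noise ratio (SINR) at the mean gains is

$$\gamma_j(p)=\frac{p_j}{n_j+\sum_{k\neq j}g_{jk}p_k}.$$

By Jensen's inequality, $\ln(1+\gamma_j)$ is a lower bound on the ergodic rate. User $j$ has utility $U_j(\ln\gamma_j)$, and only user $j$ needs to know $U_j$.

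*Assumption 3:* Each $U_j\in C^3(\mathbb R)$ satisfies, for a known constant $\beta$,

$$0<U_j'\le1,\qquad 0\le-U_j''\le\beta U_j',\qquad |U_j'''|\le-\beta U_j''.$$

The *log-SINR* utility $U(s)=s$ qualifies. So does the *proportionally fair* utility $U(s)=\ln\ln(1+e^s)$, with $\beta=3$. To check this, put $\gamma=e^s$, $r=\ln(1+\gamma)$ and $\sigma=\gamma/(1+\gamma)$. Then

$$U'=\frac\sigma r\le1,\qquad -U''=\Big(1-\frac r\gamma\Big)(U')^2,\qquad (\ln(-U''))'=1+\frac{\gamma\sigma}{\gamma-r}-2\sigma-2U'.$$

The last expression lies in $[-2,3]$, because $\gamma-r=\int_0^\gamma\frac{x}{1+x}dx\in[\gamma\sigma/2,\gamma\sigma]$.

## IV. Nash Equilibrium and Learning: Problem Statement

A power vector is *admissible* if $\langle a_l,p\rangle\le1$ for all $l$. It is a *Nash equilibrium* if it is admissible and no user can raise its SINR by an admissible unilateral change. Each SINR increases with the user's own power and all $a_{lk}$ are positive. Hence the equilibria are exactly the vectors with $\max_l\langle a_l,p\rangle=1$.

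The real problem is therefore to select among equilibria. Define the network utility

$$W(p)=\frac1N\sum_jU_j(\ln\gamma_j(p)),$$

and let $W^*$ be its maximum over admissible $p$. Scaling all powers up raises every SINR, so a maximizer is itself an equilibrium.

*Definition 1:* A protocol is *$\epsilon$-optimal in $T$ slots* if, on every channel satisfying Assumptions 1 and 2, the following holds with probability at least $0.99$. After $T$ slots, the users select an admissible $p$ with $W(p)\ge W^*-\epsilon$.

Throughout, $0<\epsilon<1$ and $R=\ln(8\Gamma^3/\epsilon)$. Constants depend only on $\beta$, and $\tilde O$ hides a fixed power of $R$. We write $x'=e^{\pm\delta}x$ for $e^{-\delta}x\le x'\le e^\delta x$. "With high probability" (w.h.p.) means with failure probability at most $e^{-CR}$, for a constant $C$ as large as we wish.

## V. Properties of the Network Utility

We work with log-powers $y=\ln p$, and set

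$$F(y)=-W(e^y),\qquad h_l(y)=\ln\langle a_l,e^y\rangle.$$

Noise is represented by an extra vertex $0$, with $g_{j0}=n_j$. We put $g_{jj}=0$, and every $y$ or $u$ in $\mathbb R^N$ is extended by a zero in coordinate $0$.

Define probability vectors $\pi_j$ on $\{0,\dots,N\}$ and $\varpi_l$ on $\{1,\dots,N\}$ by

$$\pi_{jk}\propto g_{jk}e^{y_k},\qquad \varpi_{lk}\propto a_{lk}e^{y_k}.$$

Let $s_j=\ln\gamma_j$, $w_j=U_j'(s_j)$ and $v_j=-U_j''(s_j)$. Write $E_j$ and $\mathrm{Var}_j$ for the mean and variance under $\pi_j$, and $\nabla^2f[u]$ for $u^T\nabla^2f\,u$. Differentiation gives

$$N\langle\nabla F,u\rangle=\sum_jw_j(E_ju-u_j),\qquad N\nabla^2F[u]=\sum_j\big(w_j\mathrm{Var}_ju+v_j(E_ju-u_j)^2\big).\tag{2}$$

Likewise $\nabla h_l=\varpi_l$ and $\nabla^2h_l[u]=V_l(u)$, the variance of $u$ under $\varpi_l$. Thus $F$ and all $h_l$ are convex. Define

$$Q_y(u)=\sum_j\Big(w_j\sum_{k<k'}\pi_{jk}\pi_{jk'}(u_k-u_{k'})^2+v_j\sum_k\pi_{jk}(u_k-u_j)^2\Big).\tag{3}$$

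This is the Laplacian form of a weighted multigraph on $\{0,\dots,N\}$, of total weight at most $(1+\beta)N$. Given $y$, the edges in the $j$th summand depend only on the utility and the incoming gains of user $j$. We say that user $j$ *owns* them.

Suppose that every $g_{jk}$ and $a_{lk}$ has an estimate within a factor $e^{\pm\delta}$, where $\delta\le1/10$. A hat marks a quantity computed from these estimates at the point $y$.

*Lemma 1:* There is a constant $C_0\ge1$ such that, for all $y,u$ and all $\|d\|_\infty\le1$,

$$\frac{\hat Q_y(u)}{C_0}\le N\nabla^2F(y+d)[u]\le C_0\hat Q_y(u),\qquad |\langle\nabla\hat F(y)-\nabla F(y),u\rangle|\le C_0\delta\sqrt{\hat Q_y(u)/N},$$

$$\frac{\hat V_l(u)}{C_0}\le\nabla^2h_l(y+d)[u]\le C_0\hat V_l(u),\qquad |\langle\hat\varpi_l-\nabla h_l(y),u\rangle|\le C_0\delta\sqrt{\hat V_l(u)}.$$

*Proof:* By (2) and (3),

$$Q_y(u)=N\nabla^2F(y)[u]+\sum_jv_j\mathrm{Var}_ju.$$

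Since $v_j\le\beta w_j$, this lies between $N\nabla^2F(y)[u]$ and $1+\beta$ times that quantity.

Moving $y$ by $d$, or replacing the gains by their estimates, changes each $\pi_{jk}$ by a bounded factor and each $s_j$ by a bounded amount. By Assumption 3 and Grönwall's inequality, a change $\Delta$ in $s_j$ multiplies $w_j$ and $v_j$ by $e^{\pm\beta|\Delta|}$. Every edge weight in (3) therefore changes by a bounded factor. This proves the Hessian bounds for $F$.

For the gradient, we have $|\hat\pi_{jk}-\pi_{jk}|\le C\delta\pi_{jk}$. Also $|\hat w_j-w_j|\le C\delta v_j$, because $|\hat s_j-s_j|\le\delta$. The $j$th term of the gradient in (2) changes by

$$\hat w_j\sum_k(\hat\pi_{jk}-\pi_{jk})(u_k-E_ju)+(\hat w_j-w_j)(E_ju-u_j).$$

Its absolute value is at most $C\delta\big(w_j\sqrt{\mathrm{Var}_ju}+v_j|E_ju-u_j|\big)$. Sum over $j$ and apply the Cauchy–Schwarz inequality, with $\sum_j(w_j+v_j)\le(1+\beta)N$ and the Hessian bound. This gives the gradient bound for $F$.

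The proof for $h_l$ is the same, with a single term in which $w=1$ and $v=0$. ■

## VI. Learning Algorithm

### A. The Complete Information Case

We first describe the step that a controller with approximate derivatives would take. Let

$$\mathcal Y=[-R,R]^N,\qquad \Phi=F+\max\{0,h_1,\dots,h_M\},\qquad \Phi^*=\min_{\mathcal Y}\Phi,\qquad \kappa=6C_0^2.$$

*Definition 2:* Let $P$ be a positive semidefinite quadratic form. The function $m(d)=\langle z,d\rangle+P(d)$ is an *$\eta$-model* of $f$ at $y$ if, whenever $\|d\|_\infty,\|u\|_\infty\le1$,

$$\frac{P(u)}\kappa-\eta\le\nabla^2f(y+d)[u]\le P(u),\qquad|\langle z-\nabla f(y),u\rangle|\le\frac{P(u)}2+\eta.$$

*Lemma 2:* Let $y\in\mathcal Y$. Let $m_0,m_1,\dots,m_M$ be $\eta$-models of $F,h_1,\dots,h_M$ at $y$, and let $|\tilde h_l-h_l(y)|\le\eta$ for all $l$. Let $d^+$ minimize

$$\Psi(d)=m_0(d)+\max\big\{0,\ \max_{l\ge1}\,(\tilde h_l+m_l(d))\big\}\tag{4}$$

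subject to $\|d\|_\infty\le1$ and $y+d\in\mathcal Y$. Then

$$\Phi(y+d^+)-\Phi^*\le\Big(1-\frac1{6\kappa R}\Big)(\Phi(y)-\Phi^*)+8\eta.$$

*Proof:* Put $\theta=1/(3\kappa)$. For an $\eta$-model $m$ of $f$ and $\|d\|_\infty\le1$, Taylor's theorem gives

$$f(y+d)-f(y)\le m(d)+\eta,$$

$$m(\theta d)\le\theta\Big(\langle\nabla f(y),d\rangle+\frac{P(d)}{2\kappa}\Big)+\eta\le\theta\big(f(y+d)-f(y)\big)+2\eta.$$

If $d$ is feasible in (4), so is $\theta d$. Applying the two inequalities to $F$ and to each $h_l$, we obtain

$$\Phi(y+d^+)\le F(y)+\Psi(d^+)+3\eta\le F(y)+\Psi(\theta d)+3\eta\le(1-\theta)\Phi(y)+\theta\Phi(y+d)+8\eta.$$

Take $d=(y^*-y)/(2R)$, where $y^*$ minimizes $\Phi$ on $\mathcal Y$, and use the convexity of $\Phi$. ■

### B. The Incomplete Information Case

We now build the models from the feedback. A quantity is *public* if every user can compute it from the PU bits.

*Lemma 3:* Let user $k$ hold $x_k\ge0$, and suppose $\mu=\langle a_l,x\rangle$ is known to lie in $[1/\Lambda,\Lambda]$. Let $0<\rho\le1/10$, with $\ln(\Lambda/\rho)=O(R)$. In $\tilde O(1+\nu^2/\rho^2)$ slots, the users obtain a public estimate that equals $e^{\pm\rho}\mu$ w.h.p. If $\nu\ge1/2$, the same slots serve all PUs.

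*Proof:* Transmitting $x/\tau$ returns the bit $\mathbf 1\{X>\tau\}$, where $X=\sum_k\zeta_{lk}a_{lk}x_k$. We have $EX=\mu$ and $|X-\mu|\le\nu\mu$.

To *sweep* an interval $J$, test $L$ equally spaced thresholds in $J$, and multiply the fraction of ones by $|J|$. This estimates $\int_J\Pr(X>\tau)\,d\tau$. The bias is at most $|J|/L$ because the integrand is monotone. By Hoeffding's inequality, the total error is $O(|J|\sqrt{R/L})$ w.h.p.

Suppose $\nu<1/2$. Start from $[\tau_-,\tau_+]=[1/\Lambda,\Lambda]$ and repeatedly test the geometric midpoint. It replaces $\tau_-$ after a one and $\tau_+$ after a zero. Whatever the fading does, $\tau_-\le(1+\nu)\mu$ and $\tau_+\ge(1-\nu)\mu$. After $O(R)$ slots, $\tau_+\le(1+\rho)\tau_-$. Then $X$ always lies in

$$J=\Big[\tfrac{1-\nu}{1+\nu}\tau_-,\ \tfrac{1+\nu}{1-\nu}\tau_+\Big],\qquad |J|=O(\nu+\rho)\mu.$$

Since $\mu=\min J+\int_J\Pr(X>\tau)\,d\tau$, one sweep with $L=O(R(1+\nu^2/\rho^2))$ gives error at most $\rho\mu/2$.

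Suppose $\nu\ge1/2$. Cover $[\rho/(8\Lambda),(1+\nu)\Lambda]$ by $O(R)$ dyadic intervals, sweep each, and add the results. The omitted part of $\mu=\int_0^\infty\Pr(X>\tau)\,d\tau$ is at most $\rho\mu/8$. Intervals above $(1+\nu)\mu$ contribute no error, and the others have total length at most $6\nu\mu$. Hence $L=O(R\nu^2/\rho^2)$ suffices. These thresholds do not depend on $l$. ■

Once estimates $\hat a_{1k}=e^{\pm\delta}a_{1k}$ are public, Lemma 3 with $l=1$ provides two operations.

- **Broadcast of a bit.** The sender $j$ uses $x_j=1/\hat a_{1j}$ or $2/\hat a_{1j}$, and the others stay silent. Accuracy $\rho=1/10$ separates the two cases. The cost is $\tilde O(1+\nu^2)$ slots.
- **Coarse sum.** Users hold $c_j\in[0,1]$. They use $x_j=c_j/\hat a_{1j}$, except that user 1 first adds an offset $\eta>0$ to $c_1$. With $\rho=\delta$, the sum $\sum_jc_j$ becomes public to within $3\delta(\eta+\sum_jc_j)$. The cost is $\tilde O(1+\nu^2/\delta^2)$ slots.

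In the next two lemmas, $y$ is public, user $j$ knows the estimates $\hat g_{jk}$ of its own incoming gains, and $\delta,\eta\in[e^{-O(R)},1/10]$.

### C. Publishing the Curvature

The following construction follows [16]–[18]. We identify quadratic forms with $N\times N$ matrices. Note that $\eta I$ is the form of the star centred at vertex $0$ with edge weights $\eta$.

*Lemma 4:* With $\tilde O(N)$ broadcast bits, the users can w.h.p. publish a connected weighted graph on $\{0,\dots,N\}$ whose Laplacian form $B$ satisfies

$$\tfrac12(\hat Q_y+\eta I)\preceq B\preceq3(\hat Q_y+\eta I).\tag{5}$$

*Proof:* Write $\hat Q_y=\sum_e\omega_e\chi_e\chi_e^T$, where $\chi_e$ is the incidence vector of edge $e$ without coordinate $0$. Put $Q^\lambda=\hat Q_y+\lambda I$. We maintain $\frac12Q^\lambda\preceq B\preceq3Q^\lambda$ while halving $\lambda$ down to $\eta$. Start with the least $\lambda=2^i\eta\ge2(1+\beta)N$. Then $\hat Q_y\preceq\lambda I$, so $B=\lambda I$ is valid. There are $O(R)$ halvings.

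Suppose $B$ is valid for $2\lambda$, so that $\frac12Q^\lambda\preceq B\preceq6Q^\lambda$. The owner of $e$ computes $\ell_e=\omega_e\chi_e^TB^{-1}\chi_e$. It retains $e$ independently with probability $q_e=\min\{1,L\ell_e\}$ and gives it weight $\omega_e/q_e$, where $L=CR$. Let $B'$ be $\lambda I$ plus the form of the retained edges, so that $EB'=Q^\lambda$.

We use the matrix Chernoff bound [24]. If independent positive semidefinite $N\times N$ matrices have norms at most $\varrho$ and their means sum to $I$, then their sum lies between $I/2$ and $3I/2$, except with probability at most $2Ne^{-1/(12\varrho)}$.

After conjugation by $(Q^\lambda)^{-1/2}$, each term with $q_e<1$ has norm at most $6/L$. The deterministic terms can be split into pieces that small. Hence $\frac12Q^\lambda\preceq B'\preceq\frac32Q^\lambda$ w.h.p. Rounding the retained weights up to powers of two gives a valid $B$ for $\lambda$.

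Since $\sum_e\ell_e=\mathrm{tr}(B^{-1}\hat Q_y)\le2N$, at most $4LN$ edges are retained w.h.p. A retained weight equals $\max\{\omega_e,1/(L\chi_e^TB^{-1}\chi_e)\}$, which lies between $\eta/(4L)$ and $O(N)$. Each edge thus takes $O(R)$ bits. The users announce their lists in turn, each followed by an end marker. ■

### D. Recovering the Gradient from Coarse Sums

The gradient is a difference of positive terms that may nearly cancel over a tightly coupled cluster of users. Separate errors in its coordinates would not cancel there. We therefore measure it across a hierarchy of cuts, using the following theorem.

*Räcke's theorem* [19], [20]: For every connected graph on $N+1$ vertices with edge weights $\omega_e>0$, there is a laminar family $\mathcal S$ of nonempty proper vertex subsets with the following property. Let $\mathrm{cap}(S)$ be the weight of the edges leaving $S$. If a vector $D$ on the vertices has zero sum and $|D(S)|\le\mathrm{cap}(S)$ for all $S\in\mathcal S$, then $D$ is the divergence of a flow $f$ with $|f_e|\le\alpha\omega_e$. Here $\alpha=O(\log^4N)$ depends only on $N$, and we take $\alpha\ge1$.

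In this statement $D(S)=\sum_{k\in S}D_k$. *Laminar* means that any two members are nested or disjoint, so $|\mathcal S|\le2(N+1)$.

*Lemma 5:* Let a public $B$ satisfy (5). With $\tilde O(N)$ broadcast bits and $O(N)$ coarse sums, the users w.h.p. obtain a public $z$ such that

$$|\langle z-\nabla\hat F(y),u\rangle|\le C\alpha\delta\sqrt{B(u)/N}\qquad\text{for all }u.$$

*Proof:* All users select the same family $\mathcal S$ for the graph of $B$, by a fixed rule. Let

$$D=\sum_j\hat w_j(\hat\pi_j-e_j),$$

where $e_j$ is the $j$th unit vector on $\{0,\dots,N\}$. This vector has zero sum, and $\langle D,u\rangle=N\langle\nabla\hat F,u\rangle$.

Call $S\in\mathcal S$ *heavy for $j$* if $\hat\pi_j(S)>1/2$. Two sets that are heavy for $j$ intersect, so they are nested. The heavy sets of $j$ are thus exactly the members of $\mathcal S$ that contain the smallest one. User $j$ broadcasts the name of that set, or says that there is none. It also broadcasts $\hat w_j$ to precision $\delta\eta/N$. This takes $O(R)$ bits per user.

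Fix $S\in\mathcal S$, and let $H$ be the public set of users for which $S$ is heavy. Then

$$D(S)=\sum_j\hat w_j\big(\mathbf 1\{j\in H\}-\mathbf 1\{j\in S\}\big)+\sum_{j\notin H}\hat w_j\hat\pi_j(S)-\sum_{j\in H}\hat w_j(1-\hat\pi_j(S)).\tag{6}$$

The first sum is already public to within $\delta\eta$. The other two are measured as coarse sums. Together they are at most $2Z$, where

$$Z=\sum_j\hat w_j\hat\pi_j(S)(1-\hat\pi_j(S)).$$

Evaluate (5) at the indicator of the side of the cut that omits vertex $0$. By (3), this gives $Z+\eta\le2\,\mathrm{cap}(S)$. The resulting estimate $\tilde D(S)$ of (6) therefore satisfies

$$|\tilde D(S)-D(S)|\le\delta\eta+3\delta(2\eta+2Z)\le14\delta\,\mathrm{cap}(S).$$

By a fixed rule, the users choose a zero-sum $D'$ with $|\tilde D(S)-D'(S)|\le14\delta\,\mathrm{cap}(S)$ for all $S\in\mathcal S$. One exists, namely $D$. By Räcke's theorem, $D'-D$ is the divergence of a flow with $|f_e|\le28\alpha\delta\omega_e$, where $\omega_e$ now denotes the weights of $B$. Hence

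$$|\langle D'-D,u\rangle|\le28\alpha\delta\sum_{e=\{k,k'\}}\omega_e|u_k-u_{k'}|\le28\alpha\delta\Big(\sum_e\omega_e\Big)^{1/2}B(u)^{1/2}.$$

By (5), $\sum_e\omega_e\le\mathrm{tr}B=O(N)$. Take $z_k=D'_k/N$ for $k\ge1$. ■

### E. The Procedure

For a small constant $c>0$, set

$$\eta=\frac{\epsilon}{400\kappa R},\qquad\delta=\frac{c\sqrt\eta}{\alpha},\qquad K=\Big\lceil6\kappa R\ln\frac{24R}\epsilon\Big\rceil.$$

**Algorithm 1** (*Power Control from Violation Bits*)

**Step 1:** Apply Lemma 3 to each unit vector with $\rho=\delta$, to publish all $\hat a_{lk}$. One silent slot reveals $n_j$ to user $j$. Each user $k$ then transmits alone at unit power for $O(R(1+\nu^2/\delta^2))$ slots, and user $j$ takes the average of $I_j^t-n_j$ as $\hat g_{jk}$. Set $y=0$.

**Step 2:** Obtain $B$ by Lemma 4 and $z$ by Lemma 5. Apply Lemma 3 to $x=e^y$ with $\rho=\eta$, and let $\tilde h_l$ be the logarithms of the estimates.

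**Step 3:** Every user forms

$$m_0(d)=\langle z,d\rangle+\frac{2C_0}NB(d),\qquad m_l(d)=\langle\hat\varpi_l,d\rangle+C_0\hat V_l(d).$$

It solves the convex program (4), breaking ties by a common rule, and replaces $y$ by $y+d^+$. Steps 2 and 3 are performed $K$ times.

**Step 4:** Measure $\tilde h_l$ at the final $y$, and put $\bar h=\max_l\tilde h_l+\eta$. User $k$ selects $p_k=e^{y_k-\bar h}$.

Any subroutine that exceeds its slot budget is stopped. On a successful run, all probing powers are at most $(\Gamma/\epsilon)^{O(1)}$.

## VII. Convergence Analysis and Learning Rate

### A. Convergence Analysis

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 is $\epsilon$-optimal in

$$\tilde O\Big(M\Big(N+\frac{N\nu^2}\epsilon+\frac{\nu^2}{\epsilon^2}\Big)\Big)$$

slots. If $\nu\ge1/2$, the factor $M$ can be dropped. On success, the output is within a common factor $e^\epsilon$ of a Nash equilibrium.

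*Proof:* By Hoeffding's inequality, $\hat g_{jk}=e^{\pm\delta}g_{jk}$ w.h.p. Each subroutine uses fresh slots and fresh randomness, so its guarantee holds conditionally on the past. There are $e^{O(R)}$ such events. With probability at least $0.99$ they all hold, and we assume so.

*The models are valid.* Let $P=2C_0B/N$ and $\|d\|_\infty,\|u\|_\infty\le1$. Lemma 1 and (5) give

$$\nabla^2F(y+d)[u]\le P(u)\le6C_0\Big(\frac{\hat Q_y(u)}N+\eta\Big)\le\kappa\big(\nabla^2F(y+d)[u]+\eta\big).$$

Lemmas 1 and 5 give

$$|\langle z-\nabla F(y),u\rangle|\le C\alpha\delta\sqrt{P(u)}\le\frac{P(u)}2+\frac{C^2\alpha^2\delta^2}2\le\frac{P(u)}2+\eta,$$

if $c$ is small enough. Thus $m_0$ is an $\eta$-model of $F$. In the same way, the second half of Lemma 1 shows that $m_l$ is an $\eta$-model of $h_l$.

*The iteration converges.* The function $\Phi$ is 3-Lipschitz in $\|\cdot\|_\infty$, so $\Phi(0)-\Phi^*\le3R$. By Lemma 2, the final iterate satisfies

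$$\Phi(y)-\Phi^*\le3Re^{-K/(6\kappa R)}+48\kappa R\eta\le\epsilon/4.$$

*The box $\mathcal Y$ loses little.* Let $p^*$ be optimal, so that $p_k^*\le\Gamma\le e^R$. Raise every coordinate below $e^{-R}$ to $e^{-R}$. The interference at any CR or PU receiver grows by at most $N\Gamma e^{-R}\le\epsilon/(8\Gamma)$. Hence each $s_j$ falls by at most $\epsilon/8$, and each $h_l$ is at most $\epsilon/8$. It follows that $\Phi^*\le-W^*+\epsilon/4$.

*The output is admissible and nearly optimal.* We have $\max_lh_l(y)\le\bar h\le\max_lh_l(y)+2\eta$. Therefore $e^{-2\eta}\le\max_l\langle a_l,p\rangle\le1$, which gives admissibility and the last claim of the theorem. Scaling all powers by $e^{-\bar h}$ lowers each $s_j$ by at most $\max\{\bar h,0\}$. Thus

$$W(p)\ge-\Phi(y)-2\eta\ge W^*-\epsilon.$$

*The number of slots.* Step 1 takes $\tilde O(MN(1+\nu^2/\delta^2))$ slots. Each of the $K=O(R^2)$ iterations takes $\tilde O(N(1+\nu^2/\delta^2))$ slots for $B$ and $z$, and $\tilde O(M(1+\nu^2/\eta^2))$ slots for the $\tilde h_l$. Step 4 repeats the last measurement once. Finally, $\delta^{-2}=\tilde O(1/\epsilon)$ and $\eta^{-2}=\tilde O(1/\epsilon^2)$. For $\nu\ge1/2$, Lemma 3 serves all PUs at once. ■

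### B. Learning Rate

None of the three terms in (1) can be removed.

*Theorem 2:* Let $\nu\le1$ and $\epsilon\le10^{-4}$, and let all users have the log-SINR utility. For every $N$, $M$ and $\Gamma$ as in Section III, every $\epsilon$-optimal protocol needs $\Omega(T_0)$ slots. This holds even for a central controller that knows the fading law and knows that all cross gains are zero. It also holds for the proportionally fair utility if $\Gamma\ge2/\epsilon$.

*Proof:* See Appendices A and C. ■

*Remark 1:* For bounded $M$ and $\nu\le1$, the two theorems determine the worst-case learning time up to logarithmic factors. After a start-up of about $N$ slots, the attainable loss at time $t$ is of order $N\nu^2/t+\nu/\sqrt t$, again up to logarithms. The first term is the cost of dividing the interference budget among the users. The second is the cost of locating the PU's limit.

### C. Comparison with Message Passing

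A *message-passing protocol* operates on a static channel with one PU. The PU's gains are known, but its bit is unavailable. Users may transmit and observe their own $I_j$ as often as they like, at no cost. They have no other knowledge of the cross gains.

In addition, they share an error-free broadcast control channel. The timing of control bits, their senders and the stopping time are determined by the earlier control bits and by shared randomness. The cost is the worst-case number of control bits.

*Theorem 3:* There are constants $c_1,N_0>0$ such that, for $N\ge N_0$, $\epsilon\le c_1$ and the log-SINR utility, every $\epsilon$-optimal message-passing protocol uses at least

$$c_1N\min\{N,1/\epsilon\}$$

control bits. The same holds for the proportionally fair utility if $\Gamma\ge2/\epsilon$.

*Proof:* See Appendices B and C. ■

*Remark 2:* Take $\Gamma=N^{O(1)}$ and $\epsilon=1/N$, so that the *total* utility is within a constant of the optimum. The quadratic overhead anticipated in [1] is then unavoidable for message passing. By Theorem 1, $N\,\mathrm{polylog}N$ bits from one PU suffice, even though its gains are unknown.

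## VIII. Conclusion

For smooth fair utilities and bounded i.i.d. fading, users that follow a common protocol can learn the best equilibrium from their own interference and the PUs' violation bits. For bounded $M$, $\nu\le1$ and small $\epsilon$, the worst-case time is $\tilde\Theta(N+N\nu^2/\epsilon+\nu^2/\epsilon^2)$, with or without interference among the CR links. On static channels, the PU's bit can save a factor of nearly $N$ over a digital control channel.

The logarithmic factors are large, and no claim of practical efficiency is made. The optimal dependence on $M$ under shallow fading remains open, as does learning with selfish users or with tight limits on probing power.

## IX. Appendix

We write $\varphi(x)=x-1-\ln x$. Appendices A and B treat the log-SINR utility.

### A. Proof of Theorem 2

Let $\phi_b(x)=b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$.

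Take $g_{jk}=0$ and $n_j=1$. Let all PUs have the same gains $a_k=e^{\vartheta_k}$, with $|\vartheta_k|\le\tau\le1/2$. In each slot, all PU gains are multiplied by one common factor $\zeta=e^Y/Ee^Y$, where $Y$ has density $\phi_{\nu/4}$. If $\nu=0$, take $\zeta=1$. Then $|\zeta-1|\le e^{\nu/2}-1\le\nu$. All PUs send the same bit, so the only information about $\vartheta$ is a string of $T$ bits.

We use two priors. In the first, there are $d=N$ independent parameters $\vartheta_k$ with density $\phi_\tau$. In the second, all $\vartheta_k$ equal a single parameter with that density, and $d=1$. Put $\mathcal E=d^{-1}E\|\hat\vartheta-\vartheta\|^2$ for an estimator $\hat\vartheta$ of the $d$ parameters.

Let $\nu>0$. Given the past, each bit is a function of $Y+\ln\sum_ke^{\vartheta_k}p_k$. The gradient of this shift with respect to the parameters has Euclidean norm at most one. Each slot therefore adds at most $16\pi^2/\nu^2$ to the trace of the Fisher information.

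The van Trees inequality [25] bounds the Bayes mean-square error of each parameter from below by the reciprocal of the prior's information plus the expected information in the data. Averaging it over the parameters, with Jensen's inequality, gives

$$\mathcal E\ge\Big(\frac{\pi^2}{\tau^2}+\frac{16\pi^2T}{d\nu^2}\Big)^{-1}.$$

Consequently,

$$\mathcal E\le\frac{\tau^2}{20}\quad\Longrightarrow\quad T\ge\frac{d\nu^2}{16\tau^2}.\tag{7}$$

*First prior.* Take $\tau^2=300\epsilon$. The optimum is $p_k^*=1/(Na_k)$. For an admissible output $p$, the numbers $x_k=Na_kp_k$ have mean at most one. Hence

$$W^*-W(p)=-\frac1N\sum_k\ln x_k\ge\frac1N\sum_k\varphi(x_k)\ge\frac1{3N}\sum_k\min\{\ln^2x_k,1\}.$$

Let $\hat\vartheta_k$ be the projection of $-\ln(Np_k)$ onto $[-\tau,\tau]$. Then $|\hat\vartheta_k-\vartheta_k|\le\min\{|\ln x_k|,2\tau\}$. Separating success from failure gives

$$\mathcal E\le3\epsilon+0.01\cdot4\tau^2=\tau^2/20.$$

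By (7), $T=\Omega(N\nu^2/\epsilon)$.

The same estimator gives the term $N$, for every $\nu\ge0$. Each parameter has density at most $1/\tau$, and the Gaussian law maximizes entropy for a given second moment. Thus

$$T\ge I(\vartheta;\hat\vartheta)\ge\frac N2\log_2\frac{\tau^2}{2\pi e\,\mathcal E}\ge\frac N2\log_2\frac{20}{2\pi e}\ge\frac N{10}.$$

*Second prior.* Take $\tau=10\epsilon$. Now $W^*=-\vartheta-\ln N$, while the function $W$ is known. On success, $-W(p)-\ln N$ is within $\epsilon$ of $\vartheta$. Its projection onto $[-\tau,\tau]$ has $\mathcal E\le\epsilon^2+0.04\tau^2=\tau^2/20$. By (7), $T=\Omega(\nu^2/\epsilon^2)$. ■

### B. Proof of Theorem 3

*The instance.* Let $\sigma=1/8$, $a_{1k}=1/N$ and $n_j=1$. Let $m$ be the largest power of two not exceeding $N/2$. Let $q$ be the largest power of two not exceeding $\min\{m,\sigma^2/(576\epsilon)\}$.

Choose disjoint sets $\mathcal A$ and $\mathcal V$ of $m$ users each, and split $\mathcal V$ into $q$ equal classes. Independently for each class $i$, draw $X_i=(X_i',-X_i')\in\{\pm1\}^{\mathcal A}$, with $X_i'$ uniform. For $j$ in class $i$ and $k\in\mathcal A$, set

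$$g_{jk}=\frac{1+\sigma X_{ik}}m.$$

All other cross gains are zero. Write $\bar X=q^{-1}\sum_iX_i$.

*What $T$ control bits reveal.* Fix all random seeds, and let $\Pi$ be the control transcript. Users outside $\mathcal V$ observe only noise, so their actions are functions of $\Pi$. A user in class $i$ observes only functions of $\Pi$ and $X_i$. By induction on the bits sent, the inputs that produce a given transcript form a product set $S_1\times\dots\times S_q$. So the $X_i$ are independent given $\Pi$.

Put $H_i=-\ln\Pr(X_i\in S_i)$. Then $E\sum_iH_i$ is the entropy of $\Pi$, which is at most $T$.

For fixed $\|z\|\le1$, $\langle X_i,z\rangle$ is a Rademacher sum of variance at most 2. Hence $Ee^{\langle X_i,z\rangle^2/8}\le\sqrt2$. Conditioning on $S_i$ and applying Jensen's inequality gives

$$E[\langle X_i,z\rangle^2\mid\Pi]\le8(H_i+1).$$

In particular, $\mu_i=E[X_i\mid\Pi]$ satisfies $\|\mu_i\|^2\le8(H_i+1)$. For $i\ne i'$, conditional independence gives $E\langle\mu_i,\mu_{i'}\rangle=E\langle X_i,X_{i'}\rangle=0$.

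Now let $z$ be any function of $\Pi$ with $\|z\|\le1$. Splitting into conditional mean and conditional variance,

$$E\langle\bar X,z\rangle^2\le\frac1{q^2}\sum_iE\big(\|\mu_i\|^2+\langle X_i,z\rangle^2\big)\le\frac{16(T+q)}{q^2}.\tag{8}$$

This remains true after averaging over the seeds.

*What a good output reveals.* Let $p$ be positive and admissible, and let $\bar p$ be its mean over $\mathcal A$. Put $x=p_{\mathcal A}/\bar p$ and $\psi=\bar p/(1+\bar p)$. For $j$ in class $i$, put $t_j=\sigma\langle X_i,x-\mathbf 1\rangle/m$. Since $X_i$ has zero sum, $I_j=(1+\bar p)(1+\psi t_j)$. Therefore

$$NW(p)=J(p)-\sum_{k\in\mathcal A}\varphi(x_k)-\sum_{j\in\mathcal V}\ln(1+\psi t_j),\qquad J(p)=m\ln\psi+\sum_{k\notin\mathcal A}\ln p_k.\tag{9}$$

Neither $J$ nor admissibility depends on $x$. Let $J^*$ be the admissible maximum of $J$. At a maximizer, the mean power is one and $p_k=\bar p(1+\bar p)$ for $k\notin\mathcal A$. Hence $\bar p(1+\bar p)\ge1$, so $\psi\ge1/3$.

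At such a maximizer, choose $x=\mathbf 1-\sigma\bar X/6$. Then $\varphi(x_k)\le(x_k-1)^2$. Using also $\ln(1+u)\le u$ in (9), we get

$$NW^*\ge J^*+\frac{\sigma^2}{36}\|\bar X\|^2.\tag{10}$$

For an arbitrary positive admissible $p$, we have $|t_j|\le\sigma\|x-\mathbf 1\|_1/m\le1/4$. Pinsker's inequality then gives $\sum_jt_j^2\le2\sigma^2\sum_k\varphi(x_k)$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/4$, equation (9) yields

$$NW(p)\le J^*-\sum_{k\in\mathcal A}\Big(\tfrac12\varphi(x_k)+\psi\sigma\bar X_k(x_k-1)\Big).$$

If $x_k>2$, then $\varphi(x_k)\ge(x_k-1)/4$, so the $k$th summand is nonnegative. If $x_k\le2$, then $\varphi(x_k)\ge(x_k-1)^2/4$. Put $\tilde x_k=(x_k-1)\mathbf 1\{x_k\le2\}$ and $z=\tilde x/\|\tilde x\|$, with $z=0$ whenever this is undefined. Then

$$NW(p)\le J^*-\frac{\|\tilde x\|^2}8+\sigma\|\tilde x\|\,|\langle\bar X,z\rangle|\le J^*+2\sigma^2\langle\bar X,z\rangle^2.\tag{11}$$

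*Combining the bounds.* For the protocol's output, $z$ depends only on $p_{\mathcal A}$, so (8) applies. The variable $\|\bar X\|^2$ has mean $m/q$ and variance at most $4m/q^2$. For $m\ge64$, Chebyshev's inequality shows that, with probability at least $1/2$, the protocol succeeds and $\|\bar X\|^2\ge m/(2q)$. On this event, (10), (11) and $N\le4m$ give

$$2\sigma^2\langle\bar X,z\rangle^2\ge\frac{\sigma^2m}{72q}-4m\epsilon\ge\frac{\sigma^2m}{144q}.$$

Thus $E\langle\bar X,z\rangle^2\ge m/(576q)$. By (8), $T\ge q(m/9216-1)$. For large $N$ and small $\epsilon$, this is $\Omega(N\min\{N,1/\epsilon\})$. ■

### C. The Proportionally Fair Utility

In both constructions, $n_j=1$ and every admissible vector has mean power at most one. Multiply all $n_j$ and $g_{jk}$ by $1/\epsilon$. Assumption 1 still holds if $\Gamma\ge2/\epsilon$, and the log-SINR objective changes only by a constant.

The mean SINR of an admissible vector is now at most $\epsilon$. Since $0\le\ln\gamma-\ln\ln(1+\gamma)\le\gamma$, an $\epsilon$-optimal output for the proportionally fair utility is $2\epsilon$-optimal for the log-SINR utility. Appendices A and B then apply with $2\epsilon$ in place of $\epsilon$. ■

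## References

[1] P. Zhou, Y. Chang and J. A. Copeland, "Reinforcement learning for repeated power control game in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 1, 2012.

[2] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[3] J. Huang, R. Berry and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[4] E. Karamad, R. Adve and J. Chow, "Power control and interference management in dense wireless networks," arXiv:1211.2487.

[5] C. Zhang, V. S. Varma, S. Lasaulce and R. Visoz, "Interference coordination via power domain channel estimation," arXiv:1707.00513.

[6] P. Chaporkar and A. Proutiere, "Optimal distributed scheduling in wireless networks under SINR interference model," arXiv:1305.0384.

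[7] S. Huang, X. Liu and Z. Ding, "Decentralized cognitive radio control based on inference from primary link control information," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 2, 2011.

[8] Y. Noam and A. J. Goldsmith, "The one-bit null space learning algorithm and its convergence," arXiv:1301.2030.

[9] A. Tsakmalis, S. Chatzinotas and B. Ottersten, "Centralized power control in cognitive radio networks using modulation and coding classification feedback," arXiv:1510.06634.

[10] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," arXiv:2411.08595.

[11] Y. T. Lee, A. Sidford and S. S. Vempala, "Efficient convex optimization with membership oracles," arXiv:1706.07357.

[12] S. S. Vempala, "A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model," arXiv:2609.30215.

[13] M. B. Cohen, A. Madry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," arXiv:1704.02310.

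[14] Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson, "Much faster algorithms for matrix scaling," arXiv:1704.02315.

[15] A. Auslender, R. Shefi and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optim.*, vol. 20, no. 6, 2010.

[16] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[17] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford, "Single pass spectral sparsification in dynamic streams," in *Proc. IEEE FOCS*, 2014.

[18] J. Chen, H. Sun, D. P. Woodruff and Q. Zhang, "Communication-optimal distributed clustering," in *Proc. NIPS*, 2016.

[19] H. Räcke, "Minimizing congestion in general networks," in *Proc. IEEE FOCS*, 2002.

[20] H. Räcke, C. Shah and H. Täubig, "Computing cut-based hierarchical decompositions in almost linear time," in *Proc. ACM-SIAM SODA*, 2014.

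[21] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[22] A. Garg, T. Ma and H. L. Nguyen, "On communication cost of distributed statistical estimation and dimensionality," in *Proc. NIPS*, 2014.

[23] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[25] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
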